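\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ta}{\mathcal{T}^\alpha}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\rinf}{\boldsymbol\rho_\infty^\alpha}
\newcommand{\minf}{\boldsymbol\mu_\infty^\alpha}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[From Gaussian Smoothing to Global Convergence]{From Gaussian Smoothing to
Global Convergence: A Short Proof for Consensus-Based Schemes with Fixed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consensus-based optimization (CBO) searches for the global minimizer of a nonconvex
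function by drawing a population toward its Gibbs-weighted mean. Fornasier, Huang,
Klemenc, and Malaspina proved that three mean-field variants with fixed noise, namely
$\delta$-CBO, Consensus Freezing, and Consensus Hopping, converge exponentially fast
to a Gaussian centered near the minimizer.

We give a short, self-contained proof of their theorem. It rests on one estimate: on
laws smoothed by a Gaussian, the weighted mean is Lipschitz with a constant that
vanishes at low temperature, and only one of the two laws being compared needs a
moment bound. Any solution can therefore be compared directly with the equilibrium,
without global-in-time a priori bounds. The argument also gives a stronger statement.
The temperature threshold does not depend on the initial datum, the invariant measure
is unique among all probability measures, and the prefactors are uniform in the
temperature.
\end{abstract}

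\maketitle

{\noindent\small\textbf{Keywords:} global optimization, consensus-based optimization,
MPPI, Gibbs measures, synchronous coupling}

\smallskip
{\noindent\small\textbf{AMS subject classifications:} 65K10, 90C26, 60H10, 35Q84}

\tableofcontents

\section{Introduction}

Local information about a nonconvex function $f\colon\R^d\to\R$ says little about the
location of its global minimizer $x^*$. Many derivative-free methods therefore evolve
a whole distribution $\rho$ of candidates and give more influence to those with small
values of $f$. In Consensus-Based Optimization (CBO) \cite{PTTM}, the candidates
diffuse while drifting toward the \emph{consensus point}
\[
X^\alpha(\rho)=\frac{\int x\,e^{-\alpha f(x)}\dd\rho(x)}{\int e^{-\alpha f(x)}\dd\rho(x)},
\]
where $\alpha>0$ is an inverse temperature. The mean-field model is known to approach
$x^*$ for well-prepared data \cite{CCTT} and, for much more general data, up to a
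finite time horizon \cite{FKR}. Results for an infinite horizon were obtained with
nonvanishing noise, after rescaling \cite{HKS} or clipping \cite{BDP} the consensus
point.

Fornasier, Huang, Klemenc, and Malaspina \cite{FHKM} treat three models with fixed
noise and an unmodified consensus point. Let $\lambda,\delta,s,\Delta t>0$, and put
$\sigma^2=\delta^2/(2\lambda)$ and $t_k=k\Delta t$. The first model is
\begin{equation}\tag{$\delta$-CBO}\label{eq:dcbo}
\mathrm dX_t=-\lambda\big(X_t-X^\alpha(\rho_t)\big)\dd t+\delta\dd B_t,
\qquad \rho_t=\law(X_t).
\end{equation}
The second is the \emph{Consensus Freezing scheme}
\begin{equation}\tag{CF}\label{eq:cf}
\mathrm dX_t=-s\lambda\big(X_t-X^\alpha(\varrho_{t_k})\big)\dd t+\sqrt s\,\delta\dd B_t,
\qquad t\in[t_k,t_{k+1}),\quad \varrho_t=\law(X_t).
\end{equation}
The third is the \emph{Consensus Hopping scheme} \cite{RKGF}, which is the mean-field
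form of the Model Predictive Path Integral (MPPI) method \cite{WAT}:
\begin{equation}\tag{CH}\label{eq:ch}
x_{k+1}=\Ta(x_k),\qquad \Ta(y)\coloneqq X^\alpha\big(\Normal(y,\sigma^2I_d)\big).
\end{equation}
The main theorem of \cite{FHKM}, summarized at the end of Section~1.2 there, states
that all three converge exponentially fast to one Gaussian measure, once $\alpha$
exceeds a threshold depending on the initial datum. The mean of this Gaussian tends
to $x^*$ as $\alpha\to\infty$. The purpose of this paper is to give a simpler proof.

\subsection{Main challenges}

The proof in \cite{FHKM} has three stages.
\begin{enumerate}
\item The map $\Ta$ is shown to contract a given ball when $\alpha$ is large. Its
Jacobian is a covariance, which is estimated by a Laplace principle and a fourth
moment bound \cite[Lemma~3.3, Theorem~3.5]{FHKM}.
\item The solution must then be confined to one ball for all times and all large
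$\alpha$ \cite[Theorem~3.9]{FHKM}. This takes two exit-time arguments, a uniform
Laplace principle, and a lower bound for the mass near $x^*$ derived from the
Fokker--Planck equation \cite[Lemmas~2.4, 3.17, 3.19]{FHKM}.
\item Since $\Ta$ only describes Gaussians, the solution is compared with an
auxiliary Gaussian process, and the latter with the equilibrium. This uses the
stability estimate of \cite[Lemma~3.2]{CCTT}, which requires fourth moments and a
locally Lipschitz objective, and whose constant depends on $\alpha$.
\end{enumerate}
Fiedler and Borghi \cite{FB} extend the first stage, by the same technique, to
objectives with no growth condition. They obtain convergence of \eqref{eq:ch} from a
given ball, with a threshold depending on its radius. Naldi, Labarri\`ere, Molinari,
and Villa \cite[Theorem~3.1]{NLMV} show that \eqref{eq:ch} converges to some fixed
point at every temperature. For \eqref{eq:dcbo} and \eqref{eq:cf}, we know of no proof
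other than the original one.

\subsection{Solution}

We replace the first and third stages by a single inequality, which makes the second
stage unnecessary. Our hypothesis is \cite[Assumption~2.1, A1]{FHKM} without its local
Lipschitz condition.

\begin{assum}\label{assum}
The objective $f$ is continuous and attains its minimum $\underline f$ at exactly one
point $x^*$. For some $c_u,c_\ell,R_0>0$,
\[
f(x)-\underline f\le c_u(1+|x|^2)\quad\text{for all }x,\qquad
f(x)-\underline f\ge c_\ell|x|^2\quad\text{for }|x|\ge R_0 .
\]
\end{assum}

Then $|x|e^{-\alpha f(x)}$ is bounded, so $X^\alpha$ is defined on all probability
measures. We measure the spread of the Gibbs measure $\pi_\alpha$ around $x^*$ by its
sub-Gaussian radius $\theta_\alpha$:
\begin{equation}\label{eq:theta}
\pi_\alpha(\mathrm dx)\coloneqq\frac{e^{-\alpha f(x)}\dd x}{\int e^{-\alpha f(y)}\dd y},
\qquad
\theta_\alpha\coloneqq\min\Big\{\theta>0:\int e^{|x-x^*|^2/\theta^2}\dd\pi_\alpha(x)\le e\Big\}.
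\end{equation}
This set is nonempty because $\pi_\alpha$ has Gaussian tails. Its infimum is positive
and attained, by monotone convergence. We write $W_2$ for the $2$-Wasserstein distance
and $\mathcal P_p(\R^d)$ for the probability measures with finite $p$-th moment.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assum}, the number $L_\alpha\coloneqq300\,\theta_\alpha/\sigma$
tends to $0$ as $\alpha\to\infty$. Whenever $L_\alpha<1$, the following hold.
\begin{enumerate}
\item[(a)] The map $\Ta$ has exactly one fixed point $\minf$ in $\R^d$. The Gaussian
$\rinf=\Normal(\minf,\sigma^2I_d)$ is the unique invariant probability measure of each
of the three schemes, and
\[
W_2\big(\rinf,\Normal(x^*,\sigma^2I_d)\big)=|\minf-x^*|\le3\theta_\alpha .
\]
\item[(b)] Every solution of \eqref{eq:dcbo} with $\rho_0\in\mathcal P_2(\R^d)$ satisfies
\[
W_2(\rho_t,\rinf)\le C e^{-\lambda(1-L_\alpha)t},\qquad t\ge0 .
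\]
\item[(c)] Put $q=e^{-s\lambda\Delta t}+(1-e^{-s\lambda\Delta t})L_\alpha$. The solution
of \eqref{eq:cf} with $\varrho_0\in\mathcal P_2(\R^d)$ satisfies
\[
W_2(\varrho_t,\rinf)\le C q^{\max\{k-1,0\}},\qquad t\in[t_k,t_{k+1}),\quad k\ge0 .
\]
\item[(d)] For every $x_0\in\R^d$, the iterates of \eqref{eq:ch} satisfy
\[
W_2\big(\Normal(x_k,\sigma^2I_d),\rinf\big)\le L_\alpha^k\,|x_0-\minf|,\qquad k\ge0 .
\]
\end{enumerate}
The constant $C$ depends only on $f$, $\sigma$, $d$, and the second moment of the
initial law. In particular, it does not depend on $\alpha$, $s$, or $\Delta t$.
\end{theorem}

Since $L_\alpha\to0$, this contains the main theorem of \cite{FHKM} with its full
range of rates. Part (a) gives the invariant measure of \cite[Theorem~3.5]{FHKM} and
its limit. For large $\alpha$, part (b) gives the bound $C\gamma^t$ for any
$\gamma\in(e^{-\lambda},1)$, as in \cite[Theorem~3.15]{FHKM}. Part (c) gives
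$(C/\gamma)\gamma^k$ for any $\gamma\in(e^{-s^\star\lambda\Delta t},1)$, uniformly in
$s\ge s^\star>0$, as in \cite[Theorem~3.10]{FHKM}. Part (d) gives any rate
$\gamma\in(0,1)$, as in \cite[Corollary~4.2]{FHKM}. Remarks~\ref{rem:T}
and~\ref{rem:rate} discuss the supplementary assertions that accompany these results.

\subsection{Methodological note}

A solution of \eqref{eq:dcbo} is a process that satisfies the equation in integral
form, with $X_0$ independent of $B$ and $t\mapsto X^\alpha(\rho_t)$ locally
integrable. Our estimates apply to every solution, so we do not use well-posedness,
for which see \cite{CCTT} and \cite[Section~2]{FHKM}. A measure is invariant for
\eqref{eq:dcbo} or \eqref{eq:cf} if some solution has this law at all times. It is
invariant for \eqref{eq:ch} if it is fixed by
$\nu\mapsto\Normal(X^\alpha(\nu),\sigma^2I_d)$.

The proof uses only elementary inequalities and Banach's fixed point theorem. We do not
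revisit the other results of \cite{FHKM}, such as the finite-horizon entropy estimate,
the limits connecting the schemes, and the particle approximations based on
\cite{Haug}.

\subsection{Technical innovations and relevant advances}

The usual stability estimates for $X^\alpha$ treat $e^{-\alpha f}$ as a Lipschitz test
function \cite{CCTT,GHV,BDP}, and their constants deteriorate as $\alpha$ grows. We
exchange the roles of the two factors. We integrate against $\pi_\alpha$ and use as
test function the density of $\rho$, which the noise has made Lipschitz. The resulting
constant \emph{tends to zero} as $\alpha\to\infty$. This is Lemma~\ref{lem:key}, the
new ingredient of the paper.

The other ideas have earlier sources. The map $\Ta$ and the fixed-point construction of
$\rinf$ are taken from \cite{FHKM}. The decomposition \eqref{eq:split} appears in
\cite[Proposition~1]{BDP} and \cite[Theorem~3.18]{FHKM}. Synchronous coupling with a
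stationary solution is classical, and is used for rescaled CBO in \cite{HKS}. Stability
estimates that require control of only one of the two measures are given in
\cite[Corollary~3.3]{GHV} and \cite[Lemma~1]{BDP}, and the quotient identity
\eqref{eq:identity} is the one behind the latter. Taking $\pi_\alpha$ as the reference
measure corresponds to reading $\Ta$ as a posterior mean
\cite[Proposition~2.3]{NLMV}; from that viewpoint, Lemma~\ref{lem:key} is a
perturbation estimate for the likelihood in the spirit of \cite{Stuart}. Our use of a
square-exponential moment is familiar from transport--entropy inequalities \cite{BV}.

\section{The Consensus Point and the Invariant Measure}\label{sec:static}

We subtract $\underline f$ from $f$ and use $(x-x^*)/\sigma$ as the space variable. This
preserves Assumption~\ref{assum}, with new constants, and divides $\theta_\alpha$ and
all distances by $\sigma$. Hence, in Sections~\ref{sec:static}--\ref{sec:cf}, we assume
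\[
x^*=0,\qquad\underline f=0,\qquad\sigma=1,
\]
and abbreviate $\theta=\theta_\alpha$ and $L=L_\alpha=300\,\theta$. For a random vector
$V$, we write $\|V\|=(\EE|V|^2)^{1/2}$ and $M(V)=X^\alpha(\law(V))$.

We need the Laplace principle only for the Gibbs measure itself.

\begin{lemma}\label{lem:laplace}
We have $\theta_\alpha\to0$ as $\alpha\to\infty$.
\end{lemma}

\begin{proof}
Fix $r>0$. By Assumption~\ref{assum}, there is $\kappa>0$ such that
$f(x)\ge2\kappa|x|^2$ for $|x|\ge r$. The set $U=\{f<\kappa r^2\}$ is open, bounded, and
nonempty, and $\int e^{-\alpha f}\dd x\ge|U|e^{-\alpha\kappa r^2}$. For $|x|\ge r$, the
density of $\pi_\alpha$ is therefore at most $|U|^{-1}e^{-\alpha\kappa|x|^2}$. Thus
\[
\int e^{|x|^2/(2r)^2}\dd\pi_\alpha
\le e^{1/4}+\frac1{|U|}\int e^{((2r)^{-2}-\alpha\kappa)|x|^2}\dd x .
\]
The last integral tends to $0$, so $\theta_\alpha\le2r$ for all large $\alpha$.
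\end{proof}

The next lemma is the main estimate. Note that its constant does not depend on $Y$.

\begin{lemma}\label{lem:key}
Assume $\theta\le1$. Let $G\sim\Normal(0,\tau^2I_d)$ with $\tau^2\ge\frac12$, and let
$Y,Y'$ be square-integrable random vectors, independent of $G$, with $\|Y'\|\le R$. Then
\begin{align}
|M(Y+G)|&\le\theta\,(2+\|Y\|),\label{eq:size}\\
|M(Y+G)-M(Y'+G)|&\le(4+R)\,e^{(1+R)^2}\,\theta\,\|Y-Y'\|.\label{eq:key}
\end{align}
For $R=1$, the constant in \eqref{eq:key} is $5e^4\theta\le L$.
\end{lemma}

\begin{proof}
The kernel $\varphi(z)=e^{-|z|^2/(2\tau^2)}$ satisfies $e^{-|z|^2}\le\varphi(z)\le1$ and
$|\nabla\varphi|\le1/(\tau\sqrt e)\le1$. The density of $Y+G$ is a constant multiple of
$p(x)\coloneqq\EE\varphi(x-Y)$, so
\[
m\coloneqq M(Y+G)=\frac1a\int x\,p(x)\dd\pi_\alpha(x),\qquad a\coloneqq\int p\dd\pi_\alpha .
\]
Define $p',m',a'$ from $Y'$ in the same way, and let $D=\|Y-Y'\|$. Then
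\[
0<p,p'\le1,\qquad|p-p'|\le\min\{1,D\}.
\]

Let $\xi\sim\pi_\alpha$ be independent of $(Y,Y')$. By Jensen's inequality and
\eqref{eq:theta}, we have $\|\xi\|\le\theta\le1$. Jensen's inequality also gives
\[
a=\EE\varphi(\xi-Y)\ge e^{-\|\xi-Y\|^2}\ge e^{-(1+\|Y\|)^2},
\qquad\text{and likewise}\qquad a'\ge e^{-(1+R)^2}.
\]
Applied to the probability measure $a^{-1}p\,\pi_\alpha$, whose mean is $m$, it yields
\[
e^{|m|^2/\theta^2}\le\frac1a\int e^{|x|^2/\theta^2}p(x)\dd\pi_\alpha(x)
\le\frac ea\le e^{1+(1+\|Y\|)^2}\le e^{(2+\|Y\|)^2}.
\]
This proves \eqref{eq:size}.

Since $\int(x-m)\,p\dd\pi_\alpha=0$, we have
\begin{equation}\label{eq:identity}
a'(m-m')=\int(x-m)\big(p(x)-p'(x)\big)\dd\pi_\alpha(x).
\end{equation}
Using \eqref{eq:size} and $\|Y\|\le R+D$, we obtain
\[
a'|m-m'|\le(\theta+|m|)\min\{1,D\}\le\theta\,(3+R+D)\min\{1,D\}\le\theta\,(4+R)\,D .
\]
The lower bound on $a'$ now gives \eqref{eq:key}.
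\end{proof}

Lemma~\ref{lem:laplace} is the first assertion of Theorem~\ref{thm:main}. From now on we
assume $L<1$, that is, $\theta<1/300$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:key} with $\tau=R=1$ and deterministic $Y,Y'$. It shows that $\Ta$
is $L$-Lipschitz on the closed unit ball and maps it into the closed ball of radius
$3\theta$. Banach's theorem provides a fixed point $\mu=\minf$ with $|\mu|\le3\theta$.
Taking $Y'=\mu$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:global}
|\Ta(y)-\mu|\le L\,|y-\mu|\qquad\text{for all }y\in\R^d,
\end{equation}
so there is no other fixed point.

If the consensus point has a constant value $m$, then \eqref{eq:dcbo} and \eqref{eq:cf}
are Ornstein--Uhlenbeck equations, whose unique invariant law is $\Normal(m,I_d)$. Hence,
for all three schemes, $\nu$ is invariant if and only if $\nu=\Normal(m,I_d)$ with
$m=X^\alpha(\nu)=\Ta(m)$, that is, with $m=\mu$. Finally, the $W_2$ distance between two
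Gaussians with equal covariance is the distance between their means.
\end{proof}

\begin{remark}\label{rem:T}
With general $R$, Lemma~\ref{lem:key} shows that, for large $\alpha$, $\Ta$ maps any given
ball around $x^*$ into itself with Lipschitz constant $O(\theta_\alpha)$. This is the
contraction statement of \cite[Theorem~3.5]{FHKM}. A fixed point, and hence an invariant
measure, in fact exists for every $\alpha>0$; compare \cite[Proposition~2.1]{NLMV}.
Indeed, $y\mapsto\int e^{-|x-y|^2/2}\dd\pi_\alpha(x)$ is positive and vanishes at
infinity, so it has a maximum, and its gradient is a positive multiple of $\Ta(y)-y$.
\end{remark}

\section{Global Convergence of the \texorpdfstring{$\delta$}{delta}-CBO Scheme}

We set up one coupling for both stochastic equations. Take $\lambda t$ as the new time in
\eqref{eq:dcbo}, and $s\lambda t$ in \eqref{eq:cf}. Both equations become
\[
\mathrm dX_t=-(X_t-m_{[t]})\dd t+\sqrt2\dd B_t,\qquad m_t\coloneqq M(X_t),
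\]
where $[t]=t$ for \eqref{eq:dcbo}, and $[t]=h\lfloor t/h\rfloor$ with
$h=s\lambda\Delta t$ for \eqref{eq:cf}. Variation of constants gives
\begin{equation}\label{eq:split}
X_t=Y_t+G_t,\qquad Y_t=e^{-t}X_0+\int_0^te^{v-t}m_{[v]}\dd v,\qquad
G_t=\sqrt2\int_0^te^{v-t}\dd B_v .
\end{equation}
Let $Z\sim\Normal(0,I_d)$ be independent of $(X_0,B)$, and set
\[
Y_t'\coloneqq\mu+e^{-t}Z,\qquad D(t)\coloneqq\|Y_t-Y_t'\|.
\]
The consensus points are deterministic, so $G_t\sim\Normal(0,(1-e^{-2t})I_d)$ is
independent of $(Y_t,Y_t')$. In particular, $Y_t'+G_t$ has law $\rinf$, and therefore
\[
W_2(\law(X_t),\rinf)\le D(t).
\]
The function $D$ is continuous. Since
$\frac{\mathrm d}{\mathrm dt}(Y_t-Y_t')=-(Y_t-Y_t')+m_{[t]}-\mu$ for almost every $t$, it
satisfies
\begin{equation}\label{eq:duhamel}
D(t)\le e^{u-t}D(u)+\int_u^te^{v-t}\,|m_{[v]}-\mu|\dd v,\qquad0\le u\le t .
\end{equation}
Lemma~\ref{lem:key} controls $|m_t-\mu|$ after a fixed time. Before that time, a crude
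bound suffices, because it only affects the prefactor $C$.

\begin{lemma}\label{lem:drift}
Let $T=\log(2\sqrt d)$. There is $A\ge D(0)$, depending only on $f$, $d$, and $\|X_0\|$,
such that
\[
|m_t-\mu|\le L\,D(t)\quad\text{for }t\ge T,\qquad\quad
|m_t-\mu|\le A\quad\text{for }t\le T .
\]
\end{lemma}

\begin{proof}
For $t\ge T$, we have $1-e^{-2t}\ge\frac34$ and
$\|Y_t'\|\le3\theta+e^{-T}\sqrt d\le1$. The first bound is thus \eqref{eq:key} with $R=1$.

For the second, we reprove the linear growth of $M$; compare \cite[Lemma~3.3]{CCTT}.
Choose $c\ge1$ such that $|x|^2\le c(1+f(x))\le c^2(1+|x|^2)$ for all $x$. For
square-integrable $V$, the weight $w=e^{-\alpha f(V)}$ is a decreasing function of
$f(V)$, so $\operatorname{Cov}(f(V),w)\le0$. Hence
\[
|M(V)|^2\le\frac{\EE[|V|^2w]}{\EE w}\le c\,\frac{\EE[(1+f(V))w]}{\EE w}
\le c\,\EE[1+f(V)]\le c^2(1+\|V\|)^2 .
\]
With $b=1+\sqrt d+\|X_0\|$, formula \eqref{eq:split} now gives
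$|m_t|\le cb+c\int_0^t|m_{[v]}|\dd v$. So $g(t)=\sup_{u\le t}|m_u|$ is finite and
satisfies $g(t)\le cb+c\int_0^tg(v)\dd v$. Gr\"onwall's inequality yields
$g(T)\le cb\,e^{cT}$. Since $|\mu|\le1$ and $D(0)\le b$, we may take $A=1+cb\,e^{cT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $[v]=v$. By \eqref{eq:duhamel} and Lemma~\ref{lem:drift}, we have $D\le A$ on
$[0,T]$, and
\[
e^tD(t)\le Ae^T+L\int_T^te^vD(v)\dd v,\qquad t\ge T .
\]
By Gr\"onwall's inequality, $D(t)\le Ae^Te^{-(1-L)t}$ for $t\ge T$. This bound also holds
on $[0,T]$, where its right-hand side is at least $A$. In the original variables, this is
(b) with $C=\sigma Ae^T$.
\end{proof}

\begin{remark}\label{rem:rate}
The intermediate estimate in \cite[Theorem~3.15]{FHKM} expresses the rate through a
Lipschitz constant $\ell\in(0,1)$ of $\Ta$ on a neighborhood of $\mu$. That rate follows
too, even if $\ell<L$. Put $y_t=\EE X_t$, so that $|y_t-\mu|\le D(t)\to0$. For large $t$,
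apply \eqref{eq:key} with $R=1$ to $Y_t$ and $y_t+e^{-t}Z$, whose difference is
$e^{-t}(X_0-y_0-Z)$. This gives $|m_t-\Ta(y_t)|\le Ke^{-t}$ with $K=\|X_0-y_0-Z\|$, and
hence $|m_t-\mu|\le\ell D(t)+Ke^{-t}$. Insert this in \eqref{eq:duhamel} and apply
Gr\"onwall's inequality to $e^tD(t)+K/\ell$. The result is $D(t)=O(e^{-(1-\ell)t})$.
\end{remark}

\section{The Consensus Freezing and Consensus Hopping Schemes}\label{sec:cf}

For the remaining two schemes, a geometric recursion takes the place of Gr\"onwall's
inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Now $[v]=h\lfloor v/h\rfloor$ and $q=e^{-h}+(1-e^{-h})L\in(e^{-h},1)$. Let
$n=\lceil T/h\rceil$. For $v<nh$ we have $[v]\le(n-1)h<T$, so \eqref{eq:duhamel} and
Lemma~\ref{lem:drift} give $D\le A$ on $[0,nh]$. For $k\ge n$ and $0\le u\le h$, they give
\[
D(kh+u)\le\big(e^{-u}+(1-e^{-u})L\big)\,D(kh).
\]
The factor on the right is at most $1$, and equals $q$ when $u=h$. By induction,
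$D\le Aq^{k-n}$ on $[kh,(k+1)h]$ for $k\ge n$. The same bound holds for $k<n$, because
then $q^{k-n}\ge1$. Since $q^{1-n}\le e^{(n-1)h}\le e^T$, we conclude that
\[
D\le Ae^Tq^{k-1}\quad\text{on }[kh,(k+1)h],\qquad k\ge1 .
\]
Together with $D\le A$ on $[0,h]$, this is (c), again with $C=\sigma Ae^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Iterating \eqref{eq:global} gives
$W_2(\Normal(x_k,I_d),\rinf)=|x_k-\mu|\le L^k|x_0-\mu|$.
\end{proof}

\begin{remark}
The global-in-time bounds of \cite[Theorem~3.9]{FHKM} are now a consequence of the
convergence proof. For both stochastic equations it shows that $D(t)\le Ae^T$ for all
$t$. Hence $|m_t|\le1+Ae^T$ by Lemma~\ref{lem:drift}, and
$|X_t|\le|X_0|+1+Ae^T+|G_t|$ by \eqref{eq:split}. Every moment that is finite initially
thus stays bounded, uniformly in time and over all $\alpha$ with $L_\alpha<1$.
\end{remark}

\section{Conclusion and outlook}

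All three schemes converge globally as soon as the Gibbs measure is narrow compared with
the noise, in the sense that $\theta_\alpha<\sigma/300$. The constant $300$ has not been
optimized.

Any bound on $\theta_\alpha$ makes the threshold, the rates, and the bias explicit, a task
set aside in \cite[Remark~3.11]{FHKM}. Suppose for example that
$\kappa|x-x^*|^2\le f(x)-\underline f\le\Lambda|x-x^*|^2$ with $\kappa>0$, and let
$\beta=d\log(4\Lambda/\kappa)\ge1$. Comparison with Gaussian integrals gives
\[
\int e^{\alpha(f-\underline f)/2}\dd\pi_\alpha\le(2\Lambda/\kappa)^{d/2}\le e^\beta .
\]
Jensen's inequality then yields
$\int e^{\alpha\kappa|x-x^*|^2/(2\beta)}\dd\pi_\alpha\le e$, so that
$\theta_\alpha^2\le2\beta/(\alpha\kappa)$. For this class, a threshold for $\alpha$ that is
linear in $d$ suffices.

These are mean-field statements, and they do not bound the number of particles needed.
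Lemma~\ref{lem:key} does not apply to empirical measures, which have no density. It would
be interesting to combine it with a sampling estimate to obtain particle approximations
that are uniform in time.

\section{AI Methodology}

The argument and the text were produced by an AI model, Claude. The proofs have not been
formally verified.

\end{document}
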